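# On the Posterior of Overparametrized ReLU Networks When Width and Sample Size Grow Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing formulas for the weight uncertainty of overparametrized one-hidden-layer ReLU networks describe the posterior after conditioning on a manifold of minimum-norm solutions. We study the unconditioned posterior, with width $M$ and sample size $n$ growing together and fixed input dimension $p\ge3$. We prove a sharp threshold at $n=M^{\beta_p}$, where

$$\beta_p=\max\Big\{\frac3d,\ \frac{2d^2-3}{2d^2-d}\Big\},\qquad d=p-1.$$

Below the threshold, the total posterior variance of the weights is asymptotically equal to that of the prior. Above it, a typical output weight has size $M^{3/(2d)}n^{-1/2+o(1)}$, and the norm of a hidden weight changes from a $\chi_p$ law to a $\chi_{p-1}$ law. For $p\ge5$ the exponent exceeds one, because neurons crowd into small spherical caps and thereby lower the rank of the feature matrix.

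## 1 Introduction

A network with more neurons than its target needs can represent that target in many ways, so its weights remain uncertain however many data are observed. Rügamer (2026) quantifies this for one-hidden-layer ReLU networks with a Gaussian prior. Theorem 1 of that paper conditions the posterior on shrinking tubes around a manifold $\mathcal M_\varsigma$ of minimum-norm weights, on which every true neuron is split among a prescribed group of model neurons. Part (i) gives two moments of a neuron under this conditional law. Part (ii) states that the ordinary posterior concentrates on $\bigcup_\varsigma\mathcal M_\varsigma$ as $n\to\infty$ at fixed width. Part (iii) gives a mean of order $M^{-1/2}$ and a covariance of order $M^{-1}$ when the groups have comparable sizes.

**Why Conditioning Is Not Enough.** A conditional law does not tell us where the posterior puts its mass, and this one does not depend on $n$. We show that, for a fixed prior, the concentration statement in part (ii) fails, and the ordinary posterior covariance of a neuron never tends to zero. The ordinary posterior therefore needs its own analysis. Its behavior turns out to depend on the relative growth of $n$ and $M$.

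**Our Contributions.** For the ordinary posterior, with no prescribed assignment of neurons, we

- find the exact exponent $\beta_p$ at which the data begin to change the size of a typical neuron;
- obtain the limiting mean and the exact leading constant of the variance below this threshold;
- obtain the limiting law of the neuron's size, and the decay rate of its output weight, above it;
- prove that for $p\ge5$ the hidden directions condense when $n$ lies between $M$ and the threshold.

## 2 Related Work and Background

The closest works are Rügamer (2026) and Kobialka et al. (2026). The latter derive the conditional splitting law and an identity between the expected squared norms of adjacent layers. They also observe that the weight marginals of wide networks resemble the prior, and point out that their local analysis does not determine the full marginal.

Wide posteriors for fixed data and width-normalized priors are treated by Hron et al. (2020, 2022). Singular learning theory (Watanabe, 2009) takes the opposite limit, with the model held fixed. So does the dichotomy between emptying and merging surplus mixture components due to Rousseau and Mengersen (2011). Portilheiro et al. (2026) integrate over rescaling orbits and find an entropic preference for inactive neurons as the regularization vanishes. A condensation of hidden units is also studied, in the framework of kernel renormalization, in arXiv:2612.35680. We know of no earlier result that locates the threshold studied here.

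Our proofs adapt several established ideas: the comparison of posterior and prior mass (Ghosal et al., 2000), the trace bound on the rank of a perturbed identity matrix (Alon, 2009), the Savage–Dickey density ratio (Dickey, 1971), and the Fourier approach to Gaussian local times (Berman, 1973).

### 2.1 Background and Instructive Example

Following Rügamer (2026), we measure epistemic uncertainty in weight space by $\mathrm{EU}=\operatorname{tr}\operatorname{Cov}(w\mid\mathcal D_n)$.

The following heuristic suggests the threshold and is not used in the proofs. There are two ways to keep $M$ surplus neurons from disturbing the fit.

First, their directions can be spread over the sphere $S^d$, at spacing $M^{-1/d}$. Each feature vector then has distance about $\sqrt n\,M^{-3/(2d)}$ from the span of the others. Each output weight must be smaller than the reciprocal of this distance, which costs prior mass $M^{3/(2d)}/\sqrt n$ per neuron.

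Second, the directions can lie in a cap of radius slightly below $M/n$. Only $o(M)$ data hyperplanes cross this cap, so the feature matrix has rank $o(M)$ and the output weights are nearly free. This costs about $(M/n)^d$ per neuron.

The two costs agree at $n=M^{(2d^2-3)/(2d^2-d)}$. The main task is to show that no other arrangement is cheaper.

## 3 The Ordinary Posterior

**Model Definition.** With $\phi(t)=\max(t,0)$, let

$$f_w(x)=\sum_{m=1}^M a_m\phi(u_m\cdot x),\qquad \omega_m=(u_m,a_m)\in\mathbb R^{p+1}.\tag{1}$$

The prior $\Pi$ is $\mathcal N(0,\tau^2I)$. We observe $y_i=f^*(x_i)+\sigma\xi_i$ for $i\le n$, with independent $x_i\sim\mathcal N(0,I_p)$ and $\xi_i\sim\mathcal N(0,1)$, and use the corresponding Gaussian likelihood. The target $f^*$ is any network of the form (1) with $M^*$ neurons. Write

$$\rho_m=|u_m|,\qquad \theta_m=u_m/\rho_m,\qquad b_m=a_m\rho_m,\qquad \psi(u)=(\phi(u\cdot x_i))_{i\le n}.$$

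Let $\Phi$ and $\Psi$ be the matrices with columns $\psi(u_m)$ and $\psi(\theta_m)$. Posterior expectations are denoted by $\langle\cdot\rangle$. The neurons are exchangeable under the posterior.

**Scope.** We keep $p,\sigma,\tau$ and $f^*$ fixed, and impose no identifiability assumption on $f^*$. With $d=p-1$, put

$$\varepsilon=M^{3/(2d)}n^{-1/2},\qquad r=\min(1,M/n).\tag{2}$$

### 3.1 Arbitrary Width and Sample Size

**Proposition 1.** *Let $p\ge2$. For all $M$, $n$ and data,*

$$\langle\rho_m^2\rangle-\langle a_m^2\rangle=(p-1)\tau^2,\qquad \operatorname{tr}\operatorname{Cov}(\omega_m\mid\mathcal D_n)\ge\tau^2/5.$$

*For $0<\eta\le1$, the $\eta$-neighborhood of $\bigcup_\varsigma\mathcal M_\varsigma$ has posterior mass at most $(C\eta)^M$, where $C$ depends only on $p,\tau,f^*$.*

The first identity is the neuronwise form of the layer identity of Kobialka et al. (2026). The last statement uses only that the neurons on $\mathcal M_\varsigma$ are bounded and satisfy $\rho_m=|a_m|$.

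### 3.2 Geometry of the Features

The next lemma shows that the two arrangements of Section 2.1 account for the probability that a feature lies near a subspace. The subspace may depend on the inputs.

**Lemma 1.** *Let $p\ge3$. With probability tending to one as $n\to\infty$, the inputs have the following property. For all $k\ge1$, all $t\ge1$, and all subspaces $V\subset\mathbb R^n$ of dimension at most $k$,*

$$\Pi\big(\operatorname{dist}(\psi(u_1),V)\le t\big)\le C\Big(\frac{t\,k^{3/(2d)}}{\sqrt n}\Big)^{7/6}+C\Big(\frac{k\log n}{n}\Big)^d.\tag{3}$$

*The same bound holds with $\theta_1$ in place of $u_1$.*

When the second term dominates, the directions in question lie mostly in a few caps.

**Lemma 2.** *Let $p\ge5$, fix $\eta>0$, and suppose $M/\log^3M\le n\le M^{\beta_p-\eta}$. Put $\ell=(\log\log n)^2$. With probability tending to one, the inputs have the following property. For every subspace $V$ of dimension at most $M\ell/\log n$, there is a union $U$ of at most $e^{4\ell}$ caps, with radii summing to at most $C\ell^5M/(n\log n)$, such that*

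$$\Pi\big(\operatorname{dist}(\psi(u_1),V)\le n^{1/200},\ \theta_1\notin U\big)\le r^de^{-\ell}.$$

### 3.3 Growing Width and Sample Size

**Theorem 1.** *Let $p\ge3$, $M\to\infty$ and $n=n(M)$. All limits below hold in probability over the data.*

*(i) If $\limsup\log n/\log M<\beta_p$, then*

$$\langle\omega_m\rangle\to0,\qquad\langle a_m^2\rangle\to\tau^2,\qquad\langle\rho_m^2\rangle\to p\tau^2,\qquad \frac{\mathrm{EU}}{M}\to(p+1)\tau^2,$$

*and the posterior law of $(\rho_m,a_m)/\tau$ converges weakly to $\chi_p\otimes\mathcal N(0,1)$.*

*(ii) If $\liminf\log n/\log M>\beta_p$, then the posterior law of $(\rho_m,a_m)/\tau$ converges weakly to $\chi_{p-1}\otimes\delta_0$. For every $\kappa>0$,*

$$\Pi\big(\varepsilon n^{-\kappa}\le|a_m|\le\varepsilon n^{\kappa}\ \big|\ \mathcal D_n\big)\to1.$$

*(iii) In case (i), suppose also that $p\ge5$ and $n\ge M$. With posterior probability tending to one, all but $o(M)$ of the directions $\theta_m$ lie in $M^{o(1)}$ caps whose radii sum to $o(M/n)$, and $\operatorname{rank}\Phi=o(M)$. The caps may depend on the draw $w$.*

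The first values of the exponent are:

| $p$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $\beta_p$ | $3/2$ | $1$ | $29/28$ | $47/45$ | $23/22$ | $95/91$ |

The theorem covers every polynomial relation between $n$ and $M$ except the critical one. Part (ii) places no upper bound on $n$.

## 4 Practical Consequences

Variance-based uncertainty can remain at its prior value even when observations greatly outnumber parameters. In the setting of part (iii), the posterior mean has in-sample mean squared error $o_P(M/n)$, by (20) below, while EU is unchanged to first order.

Clusters of neurons in a posterior draw also need not indicate true neurons, since part (iii) holds even when $f^*=0$. Nor do prior-like weight sizes imply a prior-like joint posterior, because the directions are independent and uniform under the prior.

## 5 Discussion

**Implications.** The conditional splitting law shares a fixed amount of weight among the neurons, so every neuron shrinks as the width grows. Under the ordinary posterior, the hidden weights stay of order one. Only the output weights shrink, and they do so only beyond the threshold.

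**Extensions and Future Work.** We do not treat $p=2$ or the critical exponent. Above the threshold we prove convergence in law, but not convergence of second moments. The latter would give $\mathrm{EU}/M\to(p-1)\tau^2$ and requires control of rare large neurons. Finally, the estimates behind part (iii) take effect only at extremely large widths, and we make no claim about condensation at the widths used in experiments.

## A Derivations and Proofs

### A.1 Conventions and Tools

Divide $w$ by $\tau$ and $y$ by $\sigma$, and multiply $x$ by $\tau^2/\sigma$. We may then take $\tau=\sigma=1$, with isotropic Gaussian inputs of fixed variance. Put $e_i=x_i/|x_i|$. Constants may depend on the fixed parameters and on $\eta$.

By passing to subsequences, it suffices to prove Theorem 1 in three ranges, with $\eta>0$ fixed.

- **Light range:** $n\le M/\log^2M$, or $p=3$ and $n\le M^{3/2-\eta}$.
- **Condensed range:** the range of Lemma 2. For integers $d\ge4$ we have $\beta_p\le23/22$, since $(2d-11)(d-6)\ge0$. Hence
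$$r\ge n^{-1/23},\qquad\varepsilon\le n^{-1/9},\qquad\varepsilon\le r^dn^{-c}.\tag{4}$$
- **Heavy range:** $n\ge M^{\beta_p+\eta}$. Here
$$n^{-1/2}\le\varepsilon\le n^{-c},\qquad r^d\le\varepsilon n^{-c}.\tag{5}$$

Besides the inequalities of Bernstein and McDiarmid, we use four known results.

**(T1)** (Cho and Saul, 2009.) If $e$ is uniform on $S^d$ and $\alpha$ is the angle between $v$ and $v'$, then
$$\mathbb E\,\phi(v\cdot e)\phi(v'\cdot e)=|v||v'|\,\frac{\sin\alpha+(\pi-\alpha)\cos\alpha}{2\pi p}.$$

**(T2)** (Bach, 2017, Appendix D.) For orthonormal spherical harmonics $Y_{jk}$ of degree $j$, we have $\phi(\theta\cdot e)=\sum_j\lambda_j\sum_kY_{jk}(\theta)Y_{jk}(e)$. Here $\lambda_j=0$ for odd $j\ge3$, and $|\lambda_j|\asymp j^{-(d+3)/2}$ for even $j\ge2$. Also, $\sum_kY_{jk}^2\asymp(1+j)^{d-1}$.

**(T3)** (Tropp, 2012.) Consider a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $B$, and suppose the sum has mean $\mu I$. Then $P(\lambda_{\min}\le\mu/2)\le Ne^{-\mu/(8B)}$, and $P(\lambda_{\max}\ge t)\le N2^{-t/B}$ for $t\ge6\mu$.

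**(T4)** (Pisier, 1986.) A smooth function $Y$ of a standard Gaussian vector satisfies $\|Y-\mathbb EY\|_q\le C\sqrt q\,\big\||\nabla Y|\big\|_q$ for $q\ge1$.

We fix the inputs in an event of probability tending to one. When $n\le M/\log^2M$, we need only $\sum|x_i|^2\le Mn$. Otherwise we may assume

$$\sum_i|x_i|^2\le Cn,\qquad\max_i|x_i|^2\le C\log n,\qquad\#\{i:|\theta\cdot e_i|\le s\}\le C(ns+\log n)\tag{6}$$

for all $\theta\in S^d$ and $s>0$. The last bound follows from Chernoff's inequality on a $1/n$-net, for dyadic $s$.

If $|\theta-\theta_0|\le s$, then $\psi(\theta)$ differs from $(\theta\cdot x_i\,1\{\theta_0\cdot x_i>0\})_i$ only where $|\theta_0\cdot e_i|\le s$, and there by at most $s|x_i|$. The second vector is linear in $\theta$. Therefore

$$\dim\operatorname{span}\{\psi(\theta):|\theta-\theta_0|\le s\}\le C(ns+\log n).\tag{7}$$

For $1\le N\le n$, apply the same observation to an $N^{-1/d}$-net. It gives a space of dimension at most $CN$ from which every $\psi(\theta)$ has squared distance at most $CnN^{-3/d}\log n$. Let $B=\Psi\operatorname{diag}(s)$ with $s\in\mathbb R^M$. Separating the largest $CN$ singular values and using concavity for the others, we get

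$$\log\det(I+B^\top B)\le CN\log(1+Cn|s|^2)+M\log\Big(1+CnN^{-3/d}\log n\,\frac{|s|^2}M\Big).\tag{8}$$

### A.2 Proof of Proposition 1

The likelihood depends only on $(b_m,\theta_m)_m$. Given these variables, the $\rho_m$ therefore have their prior conditional law. They are independent, with densities proportional to

$$\rho^{p-2}\exp\big(-\rho^2/2-b_m^2/(2\rho^2)\big).\tag{9}$$

In the $\eta$-neighborhood of $\bigcup_\varsigma\mathcal M_\varsigma$, each $b_m$ is bounded and $|\rho_m-\sqrt{|b_m|}|\le2\eta$. The densities (9) are uniformly bounded for bounded $b_m$. This gives the bound $(C\eta)^M$.

Drop the index $m$ and put $T=\rho^2-a^2-d$. Integration by parts in (9) yields

$$\langle Tg\rangle=\langle\rho\,\partial_\rho g-a\,\partial_ag\rangle\tag{10}$$

for smooth $g(\rho,a)$ whose derivatives grow at most polynomially. The choices $g=1$, $g=\rho$ and $g=T$ give

$$\langle T\rangle=0,\qquad\langle T\rho\rangle=\langle\rho\rangle,\qquad\langle T^2\rangle=2\langle\rho^2+a^2\rangle\le4\langle\rho^2\rangle.$$

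The first is the stated identity, and it implies $\langle\rho^2\rangle\ge1$. By Cauchy–Schwarz, $v=\operatorname{Var}(\rho)$ satisfies $\langle\rho^2\rangle-v\le4v\langle\rho^2\rangle$, so $v\ge1/5$. Finally, $\langle|u-\langle u\rangle|^2\rangle\ge\langle(\rho-|\langle u\rangle|)^2\rangle\ge v$. ∎

### A.3 Proof of Lemma 1

Project the sphere radially onto the $2p$ faces of $[-1,1]^p$. It suffices to treat the face $\{(\zeta,1):\zeta\in[-1,1]^d\}$. On this face, Lebesgue measure $|\cdot|$ is comparable to spherical measure. Angles are comparable to distances and bounded away from $\pi$.

**Local combinations of features.** Let $L$ exceed by one the dimension of the space of polynomials of degree at most $d+2$ on $\mathbb R^d$. Let $K$ be a power of two with $2^dL\le K^{1/4}$.

A *shape* consists of points $\zeta_1,\dots,\zeta_L\in[0,1]^d$, at mutual sup-distance at least $1/K$, and a unit vector $(c_l)$ with $\sum_lc_lP(\zeta_l)=0$ for all such polynomials $P$. Every separated $L$-tuple admits such a vector, and the set of shapes is compact.

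Take a shape and a dyadic cube $Q$ with corner $\zeta_Q$ and side $\delta\in[n^{-1/3},1]$. Define

$$v_l=(\zeta_Q+\delta\zeta_l,1),\qquad h_Q(e)=\delta^{-3/2}\sum_lc_l\phi(v_l\cdot e),\qquad z_Q=n^{-1/2}\big(1\{|x_i|\ge1\}h_Q(e_i)\big)_i.$$

For two cubes of side $\delta$, put $\delta_{QQ'}=\delta+\operatorname{dist}(Q,Q')$. We need three facts, all uniform in the shapes.

1. Since $\sum c_lv_l=0$, the function $h_Q$ vanishes unless $e^\perp$ meets the closure of $Q$, and $|h_Q|\le C\delta^{-1/2}$. For uniform $e$, the probability that $e^\perp$ meets both $Q$ and $Q'$ is at most $C\delta^2/\delta_{QQ'}$.

2. We have $|\mathbb Eh_Qh_{Q'}|\le C(\delta/\delta_{QQ'})^d$. Indeed, the kernel in (T1) is a bilinear term plus $\alpha^3$ times a smooth function, and $\alpha^2$ is smooth and comparable to $|v-v'|^2$. Its derivatives of order $d+3$ are thus $O(|v-v'|^{-d})$. Taylor's formula and the vanishing moments give the bound for distant cubes. Fact 1 gives it for nearby cubes.

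3. We have $\mathbb Eh_Q^2\ge c$. By homogeneity we may replace $e$ with a standard Gaussian vector $(x',x_p)$. The substitution $s=(\zeta_Q\cdot x'+x_p)/\delta$ gives
$$\mathbb Eh_Q^2\ge c\int_{|x'|,|s|\le1}\Big(\sum_lc_l\phi(s+\zeta_l\cdot x')\Big)^2dx'\,ds.$$
The kink hyperplanes are distinct, so the integral is positive. Compactness makes the bound uniform.

Fix a sufficiently fine finite net of shapes. By Fact 1 and (6), replacing a shape with its nearest net point changes $z_Q$ by at most $C$ times the mesh of the net.

Put $E_{QQ'}=z_Q\cdot z_{Q'}-\mathbb E\,z_Q\cdot z_{Q'}$. Its summands are bounded by $C/(n\delta)$ and have total variance at most $C/(n\delta_{QQ'})$. Bernstein's inequality gives

$$P\big(n\delta_{QQ'}E_{QQ'}^2>x\big)\le2e^{-cx},\qquad0\le x\le n^{1/3}.\tag{11}$$

We may therefore assume $E_{QQ'}^2\le C\log n/(n\delta_{QQ'})$ for all scales, cubes and net shapes. In particular, $|z_Q|^2\ge c$.

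**Rich cubes.** Let $A$ be the part of the face whose directions $\theta$ satisfy $\operatorname{dist}(\psi(\theta),V)\le t$. Call a cube of side $\delta$ *rich* if it contains $L$ points of $A$ at mutual sup-distance at least $\delta/K$.

Let $D=\operatorname{diag}(1\{|x_i|\ge1\}/|x_i|)$, which is a contraction. The $L$ points of a rich cube give a vector $z_Q=n^{-1/2}\delta^{-3/2}D\sum c_l\psi(v_l)$ within $Ctn^{-1/2}\delta^{-3/2}$ of $DV$.

Choose a dyadic $\delta_0\asymp(t^2/n)^{1/3}$ with a sufficiently large constant. Every rich cube of side $\delta\ge\delta_0$ then has a net shape with $|Pz_Q|^2\ge c$, where $P$ projects onto $DV$. For a family $S$ of rich cubes of side $\delta$,

$$c\,\#S\le\operatorname{tr}\Big(P\sum_{Q\in S}z_Qz_Q^\top\Big)\le\sqrt k\,\Big(\sum_{Q,Q'\in S}(z_Q\cdot z_{Q'})^2\Big)^{1/2}.$$

Fact 2 now gives

$$(\#S)^2\le Ck\Big(\#S+\sum_{Q,Q'\in S}E_{QQ'}^2\Big).\tag{12}$$

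By packing, $\sum_{Q'\in S}\delta_{QQ'}^{-1}\le C(\#S)^{1-1/d}/\delta$. Inserting this in (12) yields

$$\delta^d\,\#S\le Ck\delta^d+C(k\log n/n)^d.\tag{13}$$

**Summation over scales.** If $K\delta_0>k^{-1/d}$, the bound for $\theta_1$ is trivial. Otherwise let $\delta_j=K^j\delta_0$, and let $j^*$ be the last index with $\delta_j\le k^{-1/d}$. Let $\mathcal R_j$ be the union of the rich cubes of side $\delta_j$.

Divide a cube that is not rich into $K^d$ children. At most $2^dL$ of them meet $A$, because children whose indices have the same parities are separated. They occupy a fraction at most $\vartheta=K^{1/4-d}$ of the cube. Classify the points of $A$ by their first rich ancestor. For any unions $U_j$ of cubes of side $\delta_j$, this gives

$$\Big|A\setminus\bigcup_jU_j\Big|\le2^d\vartheta^{j^*}+\sum_{j=1}^{j^*}\vartheta^{j-1}|\mathcal R_j\setminus U_j|.\tag{14}$$

Take all $U_j$ empty and use (13). Summing the geometric series,

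$$|A|\le C(\delta_0k^{1/d})^{d-1/4}+C(k\log n/n)^d.$$

Since $\frac23(d-\frac14)\ge\frac76$, this is (3) for $\theta_1$. For $u_1$, apply it with $\max(1,t/\rho_1)$ in place of $t$, and use $\mathbb E_\Pi\rho_1^{-7/6}<\infty$. ∎

### A.4 Proof of Lemma 2

Keep the notation of A.3, with $t=n^{1/100}$ and $k=\lfloor M\ell/\log n\rfloor$. By (4),

$$(t\varepsilon)^{7/6}\le\varepsilon\le r^dn^{-c},\qquad M\delta_0^d\le Cr^dn^{-c}.$$

Note that $e^\ell$ exceeds every power of $\log n$ and is $n^{o(1)}$. In (14), the first term and the levels $j>2\ell$ thus contribute $o(r^de^{-\ell})$.

Fix a level $j\le2\ell$ and write $\delta=\delta_j$. Then $\delta\le n^{-3/10}$, and $|\mathcal R_j|\le r^de^\ell$ by (13). For constants $C_1,C_2$ to be chosen in this order, put

$$s_0=re^{-3\ell},\qquad s_1=C_2\ell^2k/n,\qquad s_2=re^\ell.$$

**Exceptional pairs.** Call $(Q,Q')$ *exceptional* if $n\delta_{QQ'}E_{QQ'}^2>4C_1\ell$ for some net shapes. A *block* is a cube of side $4s_2$ with corner on a grid of mesh $s_2$. We show that, with probability tending to one, every block contains at most

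$$e^{-(2d+12)\ell}(s_2/\delta)^{2d}\tag{15}$$

exceptional pairs.

The number of exceptional pairs is at most

$$Y=\sum\min\Big\{1,\Big(|E_{QQ'}|\sqrt{n\delta_{QQ'}/(C_1\ell)}-1\Big)_+\Big\},$$

where the sum runs over pairs in the block and over net shapes. By (11), $\mathbb EY$ is at most half of (15) when $C_1$ is large.

A hyperplane meets at most $C(s_2/\delta)^{d-1}$ cubes of the block. Changing one input therefore changes at most $C(s_2/\delta)^{2d-2}$ terms, each by at most $C/(\sqrt n\,\delta)$. By McDiarmid's inequality, $Y-\mathbb EY$ is sub-Gaussian with scale

$$C(s_2/\delta)^{2d}\,\delta/s_2^2\le n^{-1/5}(s_2/\delta)^{2d}.$$

A union bound over blocks and levels proves (15).

**Claim.** *If $S$ is a family of rich cubes with $\delta^d\#S\ge r^de^{-2\ell}$, then some dyadic cube of side $s\ge s_0$ contains at least $(s/s_1)\#S$ of them.*

Suppose not, and split the sum in (12). Each of the following three classes contributes at most $C(\#S)^2e^{-\ell}\log n/(nr)$, which is $o((\#S)^2/k)$.

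- For pairs with $\delta_{QQ'}\le s_0$, use $\sum_{Q'}\delta_{QQ'}^{-1}\le Cs_0^{d-1}\delta^{-d}$ and $\delta^{-d}\le r^{-d}e^{2\ell}\#S$.
- For pairs with $\delta_{QQ'}\ge s_2$, use $E_{QQ'}^2\le C\log n/(ns_2)$.
- For the exceptional pairs in between, use (15). A block with $N$ members of $S$ contains at most $Ne^{-(d+6)\ell}(s_2/\delta)^d$ such pairs, this being the geometric mean of $N^2$ and (15). Blocks have bounded overlap, so the total number is at most $Ce^{-4\ell}(\#S)^2$. Each contributes at most $C\log n/(ns_0)$.

The remaining pairs occupy $O(\ell)$ dyadic distance scales. By assumption, at most $C(s/s_1)\#S$ members lie within distance $s\ge s_0$ of any given member. These pairs therefore contribute at most

$$\frac{CC_1\ell^2(\#S)^2}{ns_1}=\frac{CC_1}{C_2}\,\frac{(\#S)^2}k.$$

For large $C_2$, (12) gives $\#S\le Ck$. This contradicts $\delta^d\#S\ge r^de^{-2\ell}$, because $M\delta^d\le r^dn^{-c+o(1)}$. The claim follows.

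**Covering.** Start with all rich cubes of level $j$. Repeatedly remove those inside a cube supplied by the claim, until the remaining volume is below $r^de^{-2\ell}$. Each step has $s\le s_1$ and multiplies the volume by at most $e^{-s/s_1}$. The sides of the chosen cubes thus sum to at most $(3\ell+1)s_1$. Let $U_j$ be their union.

Over all faces and all levels $j\le2\ell$, the sides sum to at most $C\ell^4k/n$. Each side is at least $s_0$, so there are at most $e^{4\ell}$ cubes. Enclose them in caps of comparable radii to form $U$. By (14), the directions outside $U$ with $\operatorname{dist}(\psi(\theta),V)\le t$ have measure $o(r^de^{-\ell})$.

This handles $\rho_1\ge n^{-1/200}$. Applying Lemma 1 conditionally on $\rho_1$, the smaller values contribute at most $C\varepsilon+Cn^{-c}(k\log n/n)^d=o(r^de^{-\ell})$. ∎

### A.5 Comparison with the Prior

Put $\Delta=\det(I+\Phi^\top\Phi)^{1/2}$. The matrix $I+\Phi^\top\Phi$ is the Gram matrix of the vectors obtained by appending the $m$th unit vector of $\mathbb R^M$ to $\psi(u_m)$. Gram–Schmidt gives

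$$\Delta\ge\prod_m\max\big\{1,\operatorname{dist}\big(\psi(u_m),\operatorname{span}_{l<m}\psi(u_l)\big)\big\},$$

and shows that deleting neurons cannot increase $\Delta$. In the condensed and heavy ranges, integrate (3) with $k=M$, one neuron at a time. This yields

$$\mathbb E_\Pi\Delta^{-q}\le\big(C_q\varepsilon^q+C_q(r\log n)^d\big)^M,\qquad0<q<7/6.\tag{16}$$

For a subset of $M'$ neurons, the same bound holds with exponent $M'$.

Let $F=\Phi a$, $F^*=(f^*(x_i))_i$ and $G=F-F^*$. The posterior has density $R/Z$ with respect to $\Pi$, where $R=\exp(\xi\cdot G-|G|^2/2)$ and $Z=\mathbb E_\Pi R$. Put $Z^\circ=\mathbb E_\Pi e^{-|G|^2/2}$. In all three ranges,

$$Z^\circ\ge(Mn)^{-C}\,\mathbb E_\Pi\Delta^{-1},\qquad\log Z\ge\log Z^\circ+\xi\cdot G^\circ,\qquad|G^\circ|^2\le2\log(1/Z^\circ).\tag{17}$$

For the first bound, place $M^*$ neurons within $1/(Mn)$ of the true ones and integrate out the other output weights. For the other two, let $G^\circ$ be the mean of $G$ under $e^{-|G|^2/2}d\Pi/Z^\circ$, and use Jensen's inequality and the nonnegativity of relative entropy.

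From now on, $\mathbb P$ and $\mathbb E$ refer to the joint law, given the inputs, of the noise and a posterior draw $w$. Put

$$H=M\log\log n+M^{3/4}\log n,\qquad\mathcal W=\{w:|G|^2+|w|^2\le K_0M\log n\}.$$

**Lemma 3.** *In the condensed and heavy ranges, for a large constant $K_0$, we have $\mathbb P(\mathcal W^c)\le Ce^{-\sqrt M}$. Every measurable set $\mathcal B$ of weights that does not depend on the noise satisfies*

$$\mathbb P(\mathcal B)\le Ce^{-\sqrt M}+\Pi(\mathcal B\cap\mathcal W)\times\begin{cases}r^{-dM}e^{CM\log\log n}&\text{(condensed range)},\\ \varepsilon^{-M}n^{o(M)}&\text{(heavy range)}.\end{cases}$$

*If $\mathcal B$ involves only hidden weights, then $\Pi(\mathcal B\cap\mathcal W)\le e^{CH}\,\mathbb E_\Pi[1_{\mathcal B}\Delta^{-1}]$.*

*Proof.* We first bound $\mathbb E_\Pi\Delta^{-1}$ from below, restricting to $\rho_m\le1$ for all $m$.

In the condensed range, put all directions in one cap of radius $r/\log n$. By (7), $\operatorname{rank}\Phi\le CM/\log n$, so $\Delta\le e^{CM}$. Thus $\mathbb E_\Pi\Delta^{-1}\ge r^{dM}e^{-CM\log\log n}$.

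In the heavy range, (8) with $N=\lceil M/\log^2M\rceil$ gives, uniformly in the directions,

$$\det(I+\varepsilon^2\Psi^\top\Psi)\le n^{o(M)}.\tag{18}$$

Hence $\mathbb E_\Pi\Delta^{-1}\ge\varepsilon^Mn^{-o(M)}$.

In both ranges, (17) now gives $Z\ge e^{-CH}\mathbb E_\Pi\Delta^{-1}\ge n^{-CM}$, except on a noise event of probability at most $e^{-\sqrt M}$. Since $\mathbb E_\xi R=1$, Fubini's theorem bounds $\mathbb P(\mathcal B\cap\mathcal W)$ as claimed. For large $K_0$, the same argument and the Gaussian tail of the prior exclude $|w|^2>\frac12K_0M\log n$.

Each neuron has at most $(n+1)^p$ activation patterns. The vector $G$ therefore lies in one of $(n+1)^{pM}$ subspaces of dimension at most $pM+1$. A chi-square union bound gives $\xi\cdot G\le C\sqrt{M\log n}\,|G|$ for all $w$, with probability at least $1-e^{-M}$. On this event, $R\le e^{-|G|^2/4}$ whenever $|G|^2>\frac12K_0M\log n$. This proves the bound on $\mathbb P(\mathcal W^c)$.

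Finally, given the hidden weights, $\mathcal W$ confines $a$ to an ellipsoid of volume at most $(C\log n)^{M/2}/\Delta$. The prior density of $a$ is at most one. ∎

### A.6 Proof of Theorem 1(iii)

We work in the whole condensed range, where $H=O(M\log\log n)$. By (4), there is a fixed $q<1$ with $\varepsilon^q\le r^d$. Use $1\{\Delta>B\}\Delta^{-1}\le B^{q-1}\Delta^{-q}$, together with (16) and Lemma 3. For a large constant $C_3$, this gives

$$\mathbb P(\log\Delta>C_3M\log\log n)\le Ce^{-\sqrt M}.$$

Go through the neurons in order. Select a neuron if its feature has distance greater than $n^{1/200}$ from the span of the features already selected. The selected set $I$ satisfies $\Delta\ge n^{\#I/200}$. Outside the event above, therefore,

$$\#I\le CM\log\log n/\log n\le M\ell/\log n.$$

Apply Lemma 2 to the span $V$ of the selected features. Let $\mathcal B$ be the event that $\#I$ obeys this bound and that at least $M\ell^{-1/4}$ unselected directions lie outside $U$.

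To bound $\Pi(\mathcal B)$, sum over the at most $4^M$ choices of $I$ and of the outside neurons, and condition on $(u_m)_{m\in I}$. Each outside neuron costs at most $r^de^{-\ell}$. By Lemma 1, each other unselected neuron costs at most $r^d(\log n)^C$. Also $r^{-d\#I}\le e^{CM\log\log n}$. Hence

$$\Pi(\mathcal B)\le r^{dM}\exp\big(CM\log\log n-M(\log\log n)^{3/2}\big).$$

Lemma 3 gives $\mathbb P(\mathcal B)\le Ce^{-\sqrt M}$. With probability at least $1-Ce^{-\sqrt M}$, all but $o(M)$ directions thus lie in $U$. By (7), on this event

$$\operatorname{rank}\Phi\le C\ell^5M/\log n+Ce^{4\ell}\log n+o(M)=o(M).\qquad∎$$

### A.7 Proof of Theorem 1(i)

#### A.7.1 The light range

With prior probability at least $1/2$, we have $\sum\rho_m^2\le2pM$. On this event $\log\Delta=o(M)$. For $n\le M/\log^2M$, this follows from $\operatorname{rank}\Phi\le n$. Otherwise it follows from (8) with $N=\lceil M/\log^2M\rceil$. By (17), $\log Z\ge-o_P(M)$.

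Let $h$ have prior mean zero and satisfy $|h(\omega)|\le C(1+|\omega|^2)$. For small $|s|$,

$$\mathbb E_\xi\Big[Z\big\langle e^{s\sum_mh(\omega_m)}\big\rangle\Big]=\mathbb E_\Pi e^{s\sum_mh(\omega_m)}\le e^{Cs^2M}.$$

The inequalities of Markov and Jensen give $s\langle h(\omega_1)\rangle\le Cs^2+o_P(1)$. Letting $s\to0$ from both sides shows that $\langle h(\omega_1)\rangle\to0$. All assertions follow.

#### A.7.2 The condensed range

We may assume $n\ge M/\log^2M$, so A.6 also applies at widths $M+1$ and $M+2$. Write $Z_M$ for $Z$ at width $M$. Given the hidden weights and the data,

$$a\sim\mathcal N(\hat a,\Gamma),\qquad\Gamma=(I+\Phi^\top\Phi)^{-1},\qquad\hat a=\Gamma\Phi^\top y.$$

Moreover, $0\le\operatorname{tr}(I-\Gamma)\le\operatorname{rank}\Phi$.

**Removing a neuron.** Evaluating the conditional density of $a_m$ at zero gives

$$\frac{Z_{M-1}}{Z_M}=\Big\langle\frac1M\sum_m\Gamma_{mm}^{-1/2}\exp\Big(-\frac{\hat a_m^2}{2\Gamma_{mm}}\Big)\Big\rangle.$$

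Conditionally, $|a|\ge|\hat a|$ with probability at least $1/2$. By Lemma 3 and A.6, we thus have $|\hat a|^2\le K_0M\log n$ and $\operatorname{rank}\Phi\le M/8$, except with probability $Ce^{-\sqrt M}$. On this event, at least half of the indices satisfy both $\Gamma_{mm}\ge1/2$ and $\hat a_m^2\le4K_0\log n$. So $Z_{M-1}/Z_M\ge n^{-C}$ outside a noise event of probability $Ce^{-\sqrt M}$. Applied at widths $M+1$ and $M+2$, this gives

$$Z_{M+1},\ Z_{M+2}\le n^CZ_M,\tag{19}$$

with the same bound on the exceptional probability.

**Output weights.** Let $\bar e=y-\langle F\rangle$. Tilting by a decreasing function of $|y-F|^2$ lowers its mean, so

$$|\bar e|^2\le\langle|y-F|^2\rangle\le\mathbb E_\Pi|y-F|^2\le|y|^2+CMn.$$

For one additional neuron $(u,a)$ drawn from the prior, Jensen's inequality gives

$$Z_{M+1}/Z_M\ge\mathbb E_{u,a}\exp\big(a\,\psi(u)\cdot\bar e-a^2|\psi(u)|^2/2\big).$$

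Fix $\theta\in S^d$. Restrict to $|u-\theta|\le n^{-2}$ and $n^{-1/2}\le|a|\le2n^{-1/2}$, with $a$ of the same sign as $\psi(\theta)\cdot\bar e$. On (19), we obtain

$$|\psi(\theta)\cdot\bar e|\le C\sqrt n\log n+Cn^{-3/2}|\bar e|.$$

Sum over the true neurons, and use Cauchy–Schwarz on the exceptional event. Since $n\le M^{23/22}$, we get $\mathbb E|F^*\cdot\bar e|=o(M)$.

Integration by parts in $a$ gives $\langle|a|^2\rangle=M+\langle F\cdot(y-F)\rangle$. Integration by parts in $\xi$ gives $\mathbb E\,\xi\cdot\langle F\rangle=\mathbb E[\langle|F|^2\rangle-|\langle F\rangle|^2]$. Together they yield

$$\mathbb E|a|^2+\mathbb E|\langle F\rangle-F^*|^2=M+\mathbb E\,F^*\cdot\bar e=M+o(M).$$

On the other hand, $\mathbb E|a|^2=\mathbb E\operatorname{tr}\Gamma+\mathbb E|\hat a|^2=M-o(M)+\mathbb E|\hat a|^2$. Therefore

$$\mathbb E|\hat a|^2+\mathbb E|\langle F\rangle-F^*|^2=o(M).\tag{20}$$

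By exchangeability, $\mathbb E[1-\Gamma_{11}+\hat a_1^2]\to0$. Given the hidden weights, the law of $a_1$ thus tends to $\mathcal N(0,1)$, and its first two moments converge in $L^1$.

**Norms of the hidden weights.** Proposition 1 now gives $\langle\rho_1^2\rangle\to p$. Let $\mathcal L(t)=\langle e^{-t\rho_1^2}\rangle$. Identity (10) with $g=e^{-t\rho^2}$ reads

$$-(1+2t)\mathcal L'(t)=\big\langle(a_1^2+d)e^{-t\rho_1^2}\big\rangle=p\,\mathcal L(t)+o_P(1),$$

uniformly in $t\ge0$. Since $\mathcal L(0)=1$, we obtain $\mathcal L(t)\to(1+2t)^{-p/2}$. Together with the conditional limit of $a_1$, this proves the product limit law.

**Means of the hidden weights.** For $S\subset\{1,\dots,M\}$, let $T_S$ replace $u_m$ with $-u_m$ for all $m\in S$. Since $\phi(-t)=\phi(t)-t$, this subtracts $v_S\cdot x$ from the network, where $v_S=\sum_{m\in S}a_mu_m$. Let $W_1$ be the matrix of hidden weights. By $\Gamma\preceq I$ and (20),

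$$\max_S\langle|v_S|\rangle\le\big\langle\|W_1\|_F(|\hat a|+1)\big\rangle=o_P(M).$$

The two neurons $\pm(v_S/\sqrt{|v_S|},\sqrt{|v_S|})$ restore the missing linear function. Their neighborhoods of radius $n^{-2}/(1+|v_S|)$ have prior mass at least $n^{-C}e^{-C|v_S|}$. On these neighborhoods, the error in $F$ is at most $Cn^{-3/2}$.

Let $\widehat R(w)$ be the likelihood ratio averaged over two additional neurons from the prior. We have shown that

$$\log\widehat R(T_Sw)\ge\log R(w)-C|v_S|-C\log n-Cn^{-3/2}|y-F|.$$

Let $\mu$ be the posterior, and let $\tilde\mu$ be its average over all $T_S$. The variational formula for relative entropy gives

$$\log Z_{M+2}\ge\mathbb E_{\tilde\mu}\log\widehat R-\mathrm{KL}(\tilde\mu\|\Pi),\qquad\log Z_M=\mathbb E_\mu\log R-\mathrm{KL}(\mu\|\Pi).$$

The density $d\tilde\mu/d\Pi$ is invariant under every $T_S$. Hence $\mathrm{KL}(\mu\|\Pi)-\mathrm{KL}(\tilde\mu\|\Pi)=\mathrm{KL}(\mu\|\tilde\mu)$. With (19), we conclude that $\mathrm{KL}(\mu\|\tilde\mu)=o_P(M)$.

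For $v\in\mathbb R^p$, the inequality $\cosh t\le e^{t^2/2}$ gives $\mathbb E_{\tilde\mu}\exp\sum_m\big(v\cdot u_m-(v\cdot u_m)^2/2\big)\le1$. The variational formula then yields

$$v\cdot\langle u_1\rangle-\tfrac12|v|^2\langle\rho_1^2\rangle\le\mathrm{KL}(\mu\|\tilde\mu)/M.$$

Optimizing over $v$ shows that $\langle u_1\rangle\to0$. Finally, $\mathrm{EU}/M=\langle|\omega_1|^2\rangle-|\langle\omega_1\rangle|^2\to p+1$. ∎

### A.8 Proof of Theorem 1(ii)

We work in the heavy range. The determinant bound alone does not exclude a collective cancellation among many large output weights. We exclude it with a Fourier estimate.

#### A.8.1 Polynomial approximation

Let $\mathcal P_J\subset\mathbb R^n$ be spanned by the vectors $(|x_i|Y_{jk}(e_i))_i$ with $j\le J$. Fix $c_0>0$. With probability tending to one, every dyadic $J\ge1$ with $J^d\le n^{1-c_0}$ satisfies

$$\operatorname{dist}(\psi(\theta),\mathcal P_J)^2\ge cnJ^{-3}\quad\text{for all $\theta$ outside a set of measure at most }1/n,\tag{21}$$

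$$\mathbb E_\theta(v\cdot\psi(\theta))^2\le CnJ^{-d-3}\log n\quad\text{for all unit vectors }v\perp\mathcal P_J.\tag{22}$$

For (21), let $\phi_{>J}$ be the part of $\phi(\theta\cdot e)$ of degree greater than $J$. By (T2), its squared $L^2$ norm is of order $J^{-3}$, and its supremum is at most $CJ^{(d-3)/2}\log(2J)$. For the latter bound, sum the tail of the series if $d=2$, and its head if $d\ge3$.

The harmonics of degree at most $J$ and the normalized $\phi_{>J}$ thus form an orthonormal system whose squares sum to at most $CJ^d\log^2n$. By (T3), $\sum_i1\{|x_i|\ge1\}h(e_i)^2\ge cn\|h\|_2^2$ for all $h$ in their span, except with probability $e^{-n^c}$. Fubini's theorem and Markov's inequality give (21).

For (22), apply (T3) for every dyadic $J'$. With high probability, all the Gram matrices of harmonics of degree at most $2J'$, evaluated at the $e_i$, have norm at most $C(n+J'^d\log(nJ'))$. The harmonic coefficients of $v\cdot\psi(\theta)$ are $\lambda_j\sum_iv_i|x_i|Y_{jk}(e_i)$, and they vanish for $j\le J$. The left side of (22) is therefore at most

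$$C\log n\sum_{\text{dyadic }J'\ge J}J'^{-d-3}\big(n+J'^d\log(nJ')\big),$$

which gives (22).

#### A.8.2 A Fourier estimate

Let $g\sim\mathcal N(0,I_n)$ and $\gamma(\theta)=g\cdot\psi(\theta)$. For even integrable $\nu$, put

$$\hat\nu(x)=\int\nu(s)e^{isx}ds,\qquad\|\nu\|_*=\big\|\mathbb E_\theta\,\hat\nu(\varepsilon\gamma(\theta))\big\|_{L^M(g)}.$$

This is a seminorm, and $\|\nu\|_*\le\|\nu\|_{L^1}$. For $\nu\ge0$ and every $y_0\in\mathbb R^n$,

$$\mathbb E_\Pi\int_{\mathbb R^M}e^{-|\varepsilon\Psi s-y_0|^2/2}\prod_m\nu(s_m)\,ds=\mathbb E_g\Big[e^{-ig\cdot y_0}\big(\mathbb E_\theta\hat\nu(\varepsilon\gamma)\big)^M\Big]\le\|\nu\|_*^M.\tag{23}$$

Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals one on $1\le|s|\le2$ and is supported in $\frac12\le|s|\le4$.

**Lemma 4.** *There is $c_1\in(0,1)$ such that, for $1\le\Lambda\le n^{c_1}$,*

$$\|e^{-|\cdot|/\Lambda}\|_*\le C,\qquad\|\chi(\cdot/\Lambda)\|_*\le(\log n)^C\Lambda^{-1/6}.$$

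*Proof.* Put $b=\varepsilon\Lambda$. By (5), we can choose $c_0$ and $c_1<1/2$ so that $b\le1$, $\Lambda(r\log n)^d\le1$ and $\Lambda^{2d/3}M\le n^{1-c_0}$.

For $\nu=e^{-|\cdot|/\Lambda}$, the transform $\hat\nu(x)=2\Lambda/(1+\Lambda^2x^2)$ is positive, so (23) is an equality at $y_0=0$. Let $D_m$ be the distance of $\psi(\theta_m)$ from the span of its predecessors. Triangularize $\Psi$ and integrate over $s_1,s_2,\dots$ in turn. The integral is at most $\prod_mC\Lambda\min\{1,(bD_m)^{-1}\}$. By Lemma 1, each factor has conditional expectation at most $C\Lambda(\varepsilon/b+(r\log n)^d)\le C$. This proves the first bound, which is equivalent to

$$\big\|\mathbb E_\theta(1+b^2\gamma^2)^{-1}\big\|_M\le C/\Lambda.\tag{24}$$

For the second bound, let $Y(g)=\mathbb E_\theta\hat\chi(b\gamma)$, so that $\|\chi(\cdot/\Lambda)\|_*=\Lambda\|Y\|_M$. Take the largest dyadic $J\ge1$ with

$$J^3\le nb^2/\log^2n=\Lambda^2M^{3/d}/\log^2n.$$

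If there is none, then $\Lambda\le\log n$ and the bound is trivial. Otherwise $J^d\le n^{1-c_0}$. Split $g=g_0+g_1$ along $\mathcal P_J\oplus\mathcal P_J^\perp$. By (21),

$$|\mathbb E[Y\mid g_0]|\le\mathbb E_\theta\int\chi(s)\exp\big(-\tfrac12s^2b^2\operatorname{dist}(\psi(\theta),\mathcal P_J)^2\big)ds\le C/n.$$

Since $\hat\chi'(x)^2\le C/(1+x^2)$, Cauchy–Schwarz and (22) give

$$|\nabla_{g_1}Y|^2\le CJ^{-d}\log^3n\;\mathbb E_\theta(1+b^2\gamma^2)^{-1}.$$

Apply (T4) conditionally on $g_0$, and then (24). We obtain

$$\|Y\|_M\le\frac Cn+(\log n)^C\Big(\frac M{J^d\Lambda}\Big)^{1/2}\le\frac Cn+(\log n)^C\Lambda^{-1/2-d/3}.$$

As $d\ge2$, this is at most $(\log n)^C\Lambda^{-7/6}$. ∎

#### A.8.3 Size of the output weights

**Upper bound.** Fix $0<\kappa<c_1/2$. With $\Lambda$ running over the powers of two in $[1,2n^\kappa]$, put

$$\nu(s)=e^{-|s|/n^\kappa}+\sum_\Lambda\Lambda^{1/6}\chi(s/\Lambda)+n^{-3}1\{|s|\le n^3\}.$$

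Lemma 4 gives $\|\nu\|_*\le(\log n)^C$. Moreover, $\nu(s)\ge c(1+|s|)^{1/6}$ for $|s|\le2n^\kappa$, and $\nu(s)\ge n^{-3}$ for $|s|\le n^3$.

Write $N_b(t)=\#\{m:|b_m|>t\}$. Fix $\alpha\in(0,1)$ and let $t\ge\varepsilon n^{2\kappa}$. Let $\mathcal B$ be the set of $(\theta_m)_m$ for which some $b\in\mathbb R^M$ satisfies

$$|\Psi b-F^*|^2\le K_0M\log n,\qquad|b|_\infty\le n^2,\qquad N_b(t)\le\frac{\kappa\alpha M}{100},\qquad N_b(tn^{-\kappa/2})\ge\alpha M.$$

For such directions and such $b$, consider the points

$$s=n^\kappa b/t+z,\qquad|z|^2+\varepsilon^2|\Psi z|^2\le M.$$

By (18), they fill a volume of at least $n^{-o(M)}$. With $y_0=\varepsilon n^\kappa F^*/t$, they satisfy $|\varepsilon\Psi s-y_0|\le2\sqrt M$ and $|s|_\infty\le n^3$.

Only $o(M)$ coordinates of $z$ exceed $n^{\kappa/4}$ in absolute value. Thus at most $(\kappa\alpha/100+o(1))M$ coordinates of $s$ exceed $2n^\kappa$ in absolute value, and at least $(0.99\alpha-o(1))M$ have absolute value in $[n^{\kappa/2}/2,\,2n^\kappa]$. Since $0.99/12-3/100>1/20$, the integral in (23) is at least $n^{\kappa\alpha M/20-o(M)}$ on $\mathcal B$. Markov's inequality gives

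$$\Pi(\mathcal B)\le n^{-\kappa\alpha M/20+o(M)}.$$

By (5), there is a fixed $q\in(1,7/6)$ with $(r\log n)^d\le\varepsilon^q$. Hölder's inequality and (16) give

$$\mathbb E_\Pi[1_{\mathcal B}\Delta^{-1}]\le\Pi(\mathcal B)^{1-1/q}(C\varepsilon)^M.$$

Hence $\mathbb P(\mathcal B)\to0$ by Lemma 3.

The coefficients $b$ of a draw in $\mathcal W$ satisfy the first two conditions defining $\mathcal B$, because $\sum|b_m|\le|w|^2/2$. As $\alpha$ is arbitrary, for every deterministic sequence $t\ge\varepsilon n^{2\kappa}$ we have

$$N_b(t)=o_{\mathbb P}(M)\quad\Longrightarrow\quad N_b(tn^{-\kappa/2})=o_{\mathbb P}(M).$$

The premise holds for $t=n^{2\kappa}$, since $\sum|b_m|\le K_0M\log n$ on $\mathcal W$. Apply the implication $\lceil1/\kappa\rceil$ times, each time replacing $t$ with $\max(tn^{-\kappa/2},\varepsilon n^{2\kappa})$. Since $\varepsilon\ge n^{-1/2}$, we reach $t=\varepsilon n^{2\kappa}$. Exchangeability gives

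$$\mathbb P(|b_1|>\varepsilon n^{2\kappa})\to0.$$

Taking $\kappa$ small shows that $b_1\to0$. As $b_1\to0$, the density (9) converges in $L^1$ to the $\chi_{p-1}$ density. This proves the limit law. Since $a_1=b_1/\rho_1$ and $\kappa$ is arbitrary, it also proves the upper bound on $|a_1|$.

**Lower bound.** Fix $\kappa>0$ and $\alpha\in(0,1)$, and put $k=\lceil\alpha M\rceil$. Let $\mathcal B$ now be the event that at least $k$ output weights have absolute value at most $\varepsilon n^{-\kappa}$.

For a given set of $k$ indices, this has prior probability at most $(\varepsilon n^{-\kappa})^k$. Condition on those neurons. The ellipsoid bound in the proof of Lemma 3, together with (16) at $q=1$ for the other neurons, bounds the conditional probability of $\mathcal W$ by $\varepsilon^{M-k}n^{o(M)}$. Summing over index sets,

$$\Pi(\mathcal B\cap\mathcal W)\le\varepsilon^Mn^{-\kappa\alpha M+o(M)}.$$

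Lemma 3 gives $\mathbb P(\mathcal B)\to0$. Since $\alpha$ is arbitrary, exchangeability yields $\mathbb P(|a_1|\le\varepsilon n^{-\kappa})\to0$. ∎
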